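# A Majority Threshold for the Waiting Rule of Asynchronous Distributed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous ADMM of Guo, Hug and Tonguz, a worker begins its next update once a fraction $p$ of its neighbors have sent new information. This rule is meant to avoid the idle time of a global barrier. We ask whether it can be slower than the barrier itself. With constant computation times it cannot. With arbitrarily small jitter, the worst-case long-run slowdown on $K$ workers is $\Theta(\log K)$ for $p<1/2$, $\Theta(\sqrt K)$ for $p=1/2$, and $\Theta(K)$ for $1/2<p<1$. The last case needs no adversary: on a planar network of bounded degree, a single worker with random computation times almost surely drives all workers into nearly sequential execution. On the square grid, the slowdown is bounded for $p\le 1/2$, but it diverges under bounded i.i.d. computation times for $p>3/4$, including the nominally synchronous setting $p=1$. A quadratic example shows that the linear slowdown carries over to the execution time of ADMM.

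## 1. Introduction

Large power systems can be optimized by splitting the grid into regions, each handled by a worker that exchanges boundary values with its neighbors. The Alternating Direction Method of Multipliers (ADMM) is a common way to coordinate the workers. Since regional subproblems take different amounts of time, a barrier after each iteration leaves many workers idle.

Guo, Hug and Tonguz [1] replace the barrier by a local rule: a worker with $d$ neighbors proceeds when $\lceil pd\rceil$ of them have sent new information. Their convergence analysis takes a bound on the delays as given, and their asynchronous experiments use $p=0.1$. However, the delays are produced by the rule itself. This raises a question that comes before convergence: *for which $p$ does the rule keep the workers running about as fast as a barrier would?*

One might expect it to do so for every $p$, since waiting for some neighbors asks less than waiting for everyone. The difficulty is that a message carries both data and permission to proceed. When a newer message supersedes an unread one, no useful data is lost, but one permission is. Such losses can accumulate.

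The main contribution of this paper is to determine the order of the resulting worst-case slowdown for every $p<1$. It changes from logarithmic to linear at $p=1/2$, with square-root behavior at the threshold. We also show that independent random computation times suffice to cause a permanent collapse. These results concern the schedule alone, so they hold for convex and non-convex problems and for all ADMM parameters.

Section 2 discusses related work, and Sections 3 and 4 describe the synchronous and asynchronous schemes. Section 5 states the results, which are proved in Section 6. Section 7 applies them to a quadratic problem, and Section 8 concludes.

## 2. Related Works

Partial barriers for ADMM were studied in [3], [4], where a master waits for a prescribed number of workers. There, only one node collects a quorum. Decentralized analyses such as [1], [5] assume bounded delays. The effect of communication delay on the present rule is simulated in [2], which describes $p=1$ as an approximation of synchronous ADMM. To our knowledge, the update rate generated by this rule has not been analyzed.

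The rate of local synchronization is well understood when messages are matched to iterations [6], both for constant times [7] and for random times [8], [9]. Iteration tags are also used to let workers skip slow neighbors in [10]. If the $(n+1)$-th update needs only $n$-th messages, an induction shows that it starts no later than under a barrier. Our lower bounds show that this guarantee fails by an unbounded factor when the requirement is instead that messages be *new*.

The closest mechanism is that of marked graphs [11] and scheduling by edge reversal [12]. In these models the number of tokens on a cycle is conserved, and a bad initial orientation can force sequential execution. We borrow the idea of limiting the rate by counting tokens on a cycle. In our setting all workers start together, tokens can be both created and destroyed, and the system must reach the bad state through small timing fluctuations. Our logarithmic upper bound resembles the peeling argument of [13].

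## 3. Synchronous Distributed ADMM

The workers are the vertices of a connected simple graph with $K\ge2$ vertices. Worker $k$ has neighbor set $\mathcal N_k$ and degree $d_k$. Following [1], the problem is

$$
\min_{x,z}\ \sum_k F_k(x_k)\quad\text{subject to}\quad A_kx_k=z_k,\qquad z_{k,l}=z_{l,k}\ \ (l\in\mathcal N_k).
$$

One *update* of worker $k$ computes

$$
x_k\leftarrow\arg\min_x\ F_k(x)+\lambda_k^\top A_kx+\tfrac\rho2\|A_kx-z_k\|^2,\qquad
\lambda_k\leftarrow\lambda_k+\rho(A_kx_k-z_k),\tag{1}
$$

and then sends the boundary entries to the neighbors. Between updates, a message from $l$ is incorporated through

$$
z_{k,l}\leftarrow\frac{\lambda_{k,l}+\lambda_{l,k}+\rho A_{k,l}x_k+\rho A_{l,k}x_l+\alpha z_{k,l}}{2\rho+\alpha},\tag{2}
$$

where $\rho>0$ and $\alpha\ge0$.

The $n$-th update of $k$ starts at time $s_k^n$, takes time $c_k^n$, and finishes at $f_k^n=s_k^n+c_k^n$.

**Assumption 1.** All workers start at time $0$, and messages are delivered instantly. Moreover, $\inf_{k,n}c_k^n>0$ and $H:=\sup_{k,n}c_k^n<\infty$.

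The synchronous scheme places a barrier after every iteration, so it achieves $s_k^{n+1}\le nH$.

## 4. Asynchronous Distributed ADMM

Fix $0<p\le1$ and let $q_k=\lceil pd_k\rceil$ be the *quorum* of worker $k$. After finishing (1), the worker waits until at least $q_k$ neighbors have arrived. It applies (2) for all arrived neighbors and starts its next update.

Workers in [1] use their neighbors' most recent information, but the handling of several pending messages is not spelled out. We formalize it as follows.

**Assumption 2.** At each start, a worker reads the newest message of every arrived neighbor and discards older ones. A neighbor arrives again only by sending another message.

The schedule therefore satisfies $s_k^1=0$ and

$$
s_k^{n+1}=\min\big\{t\ge f_k^n:\ \text{at least } q_k \text{ neighbors of } k \text{ finish an update in } (s_k^n,t]\big\}.\tag{3}
$$

Since computation times are bounded away from zero, (3) determines the schedule uniquely. Lemma 1 below shows that it never deadlocks.

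## 5. Slowdown Analysis

Assumptions 1 and 2 hold throughout.

**Definition 1 (Jitter).** The computation times have jitter at most $\varepsilon$ if $c_k^n\le(1+\varepsilon)c_k^{n'}$ for all $k,n,n'$. Different workers may have different speeds.

**Definition 2 (Slowdown).** The slowdown of worker $k$ is

$$
S_k=\limsup_{n\to\infty}\frac{s_k^n}{nH}.
$$

Let $S(p,\varepsilon,K)$ be the supremum of $S_k$ over all workers, all networks with at most $K$ workers, and all computation times with jitter at most $\varepsilon$.

A barrier guarantees $S_k\le1$. Our main result gives the corresponding guarantee for (3).

**Theorem 1.** *For every $p$, $S(p,0,K)=1$. For fixed $p$ and fixed $\varepsilon>0$,*

$$
S(p,\varepsilon,K)=
\begin{cases}
\Theta(\log K),&0<p<1/2,\\
\Theta(\sqrt K),&p=1/2,\\
\Theta(K),&1/2<p<1.
\end{cases}
$$

*For $p=1$, it is $\Omega(K/\log K)$ and $O(K)$. The upper bounds for $\varepsilon>0$ hold for every individual gap $(s_k^{n+1}-s_k^n)/H$, with constants independent of $\varepsilon$.*

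For $p\le1/2$, long waits also require a rapidly growing neighborhood. For a set $U$ of workers, write $\operatorname{vol}(U)=\sum_{k\in U}d_k$, and let $B(U,j)$ be the set of workers within distance $j$ of $U$. If $\Delta$ is the maximum degree and $p\le1/2$, then

$$
\theta:=\max_k\frac{q_k-1}{d_k-q_k+1}\le\min\Big\{\frac p{1-p},\ \frac{\Delta-1}{\Delta+1}\Big\}<1.\tag{4}
$$

**Theorem 2.** *Let $p\le1/2$, $t\ge0$, and let $j\ge1$ be an integer. If no worker of $U$ starts an update in $(t,t+jH]$, then*

$$
\operatorname{vol}(U)\le\theta^{\,j-1}\operatorname{vol}(B(U,j)),
$$

*with the convention $0^0=1$.*

Thus, on networks of bounded degree and uniformly subexponential growth, such as grids, every gap is $O(H)$ independently of $K$. If all quorums equal one, every gap is at most $2H$.

Above the threshold, independent randomness is enough to slow down every worker.

**Theorem 3.** *Fix $1/2<p<1$ and a probability law $\mu$ with compact support in $[2,\infty)$ that is not a point mass. There is $\gamma=\gamma(p,\mu)>0$ such that, for every $K$ in an infinite arithmetic progression, some planar network with $K$ workers and degrees bounded in terms of $p$ has the following property.*

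*If one designated worker has i.i.d. computation times with law $\mu$ and all others always take time $1$, then almost surely $S_k\ge\gamma K$ for every $k$. After an almost surely finite time, no choice of the designated worker's later times in the support of $\mu$ can prevent this.*

**Theorem 4.** *Let $p>3/4$. On the square grid with $K$ workers, let all computation times be i.i.d. with a law $\mu$ that has compact support in $(0,\infty)$ and is not a point mass. There is $\gamma=\gamma(\mu)>0$ such that, with probability tending to one as $K\to\infty$, every worker has*

$$
S_k\ge\gamma\Big(\frac{\log K}{\log\log K}\Big)^{1/3}.
$$

## 6. Proofs of Theorems 1–4

The proofs rest on five lemmas, which are established in the Appendix. The first expresses that a waiting worker can be held up only by neighbors whose last updates started earlier.

**Lemma 1.** *Fix $t\ge0$. For $j\ge0$, let $W_j$ be the set of workers with no start in $(t,t+jH]$. Then $W_K=\emptyset$. Put $h(k)=\max\{j:k\in W_j\}$. Some of the edges can be oriented so that:*

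1. *every $k\in W_1$ has at least $d_k-q_k+1$ outgoing edges;*
2. *every oriented edge $k\to l$ satisfies $h(l)\ge h(k)-1$.*

The second lemma thins out a stream of messages as it passes through a layered network.

**Lemma 2.** *Suppose the workers form layers $0,\dots,J$, with edges only within layer $0$ and between consecutive layers. Suppose that:*

1. *each worker $k$ in layer $0$ has at least $q_k$ neighbors in layer $0$;*
2. *each worker $k$ in layer $j\ge1$ has at least $q_k$ neighbors in layer $j-1$ and fewer than $q_k$ in layer $j+1$.*

*Then, for every integer $m\ge1$, there are computation times in $\{1,1+1/m\}$ for which each worker $k$ in layer $J$ has $\lim_n s_k^n/n\ge J/(m(m+1))$.*

We next construct the network of Theorem 3. For $1/2<p<1$, choose positive integers $r$ and $M$ with

$$
r\ge\frac p{1-p},\qquad M+1<p(2M+1).
$$

For a large odd $L$, arrange sets of workers, called *stations* $1,\dots,L$, around a ring.

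- Stations $1,3,\dots,L-2$ each contain one worker. Station $1$ is the designated worker $v$.
- Stations $2,4,\dots,L-1$ have sizes $M,M+1,\dots,r^2M,r^2M,\dots,r^2M$.
- Station $L$ contains $rM$ workers.

Cyclically consecutive stations are completely joined, with one exception: station $L-1$ is split into $rM$ groups of size $r$, and each group is joined to its own worker of station $L$. The network is planar, its degrees are bounded in terms of $p$, and $K\le r^2ML$. Its sizes form an arithmetic progression as $L$ varies.

Suppose the workers within each station finish together. Then the quorums act as follows.

**(Q1)** Each of stations $2,\dots,L-1$ is enabled exactly when both adjacent stations have arrived. In an even station, $d_k=q_k=2$. In an odd station, the adjacent sizes $m\ge M$ and $m'\in\{m,m+1\}$ satisfy $m'<p(m+m')$.

**(Q2)** Each of stations $L$ and $1$ is enabled exactly when its predecessor has arrived. Its workers have predecessors and successors in the ratio $r:1$, and $1<p(r+1)\le r$.

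Write $u_i$, $c_i$ and $y_i$ for the start, duration and finish of the $i$-th update of $v$. Extend the last sequence by $y_i=i$ for $i\le0$, and set

$$
D=L-1,\qquad m_i=\max\{m:y_m+D\le u_i\},\qquad N_i=i-m_i .
$$

The integer $N_i$ counts the permissions circulating forward around the ring.

**Lemma 3.** *Suppose that $c_i\ge2$ for all $i$ and that all other workers take time $1$. For $2\le j\le L$, station $j$ starts exactly at the nonnegative times $y_i+j-2$, $i\in\mathbb Z$. Moreover,*

$$
u_{i+1}=\max\{y_i,\ y_{m_i+1}+D\},\tag{5}
$$

*and $L=N_1\ge N_2\ge\dots\ge1$.*

**Lemma 4.** *In the setting of Theorem 3, choose $a<b$ in the support of $\mu$ and let $N_*=\lfloor(2b-a)/(b-a)\rfloor$. There are an integer $I$ and $\pi>0$, depending on $L$ and $\mu$, such that on the event $N_i>N_*$,*

$$
\Pr(N_{i+I}<N_i\mid c_1,\dots,c_i)\ge\pi .
$$

The last lemma treats workers that wait for all their neighbors. Given a set $Q$ of workers, let $\delta(k)$ be the distance from $k$ to $Q$. An *outward path* is a path starting in $Q$ along which $\delta$ increases by one at each step.

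**Lemma 5.** *Suppose that $q_k=d_k$ for all $k$, and let $v_1,\dots,v_\ell$ be a cycle in $Q$. Let $n,r$ be positive integers, and let $0<a<b$ and $\eta$ satisfy $r(b-a)\ge2a$ and $0\le\eta\le a/n$. Suppose that some workers with $1\le\delta(k)\le n-1$ are marked, and that the largest number of marked workers on an outward path from $v_j$ is $(j-1)r$. Assume that*

- *$c_k^i\in[b,b+\eta]$ if $k$ is marked and $i=n-\delta(k)$;*
- *$c_k^i\in[a,a+\eta]$ for all other pairs with $i\le n-\delta(k)$.*

*Then, whatever the remaining computation times are, every worker satisfies $\liminf_i s_k^i/i\ge\ell\,\inf_{l,i}c_l^i$.*

We now prove the theorems, leaving Theorem 1 for last.

**Proof of Theorem 2.** Use the orientation of Lemma 1, and let $\operatorname{out}(X)$ be the sum of the out-degrees of the workers in $X$. Each $k\in W_1$ has in-degree at most $q_k-1$, hence at most $\theta$ times its out-degree.

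Put $U_0=U$, and let $U_{i+1}$ be the set of out-neighbors of workers in $U_i$. Then $U_i\subseteq W_{j-i}\cap B(U,i)$ for $i\le j$. For $i\le j-2$, the edges counted by $\operatorname{out}(U_i)$ end in $U_{i+1}\subseteq W_1$. Therefore $\operatorname{out}(U_i)\le\theta\operatorname{out}(U_{i+1})$.

Since $p\le1/2$, we have $\operatorname{out}(U_0)\ge\operatorname{vol}(U)/2$. The edges counted by $\operatorname{out}(U_{j-1})$ are distinct and lie inside $B(U,j)$, so there are at most $\operatorname{vol}(B(U,j))/2$ of them. Combining these inequalities proves the theorem. ∎

**Proof of Theorem 3.** The integers $N_i$ never increase. While they exceed $N_*$, each block of $I$ updates lowers them with conditional probability at least $\pi$. Hence, almost surely, $N_i\le N_*$ from some index on. By Lemma 3, this persists for every later choice of times $c_i\ge2$.

From that index on, the definition of $m_i$ gives

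$$
y_i\ge u_i+2\ge y_{i-N_i}+D+2\ge y_{i-N_*}+L+1 .
$$

Thus $\liminf_i y_i/i\ge(L+1)/N_*$. By Lemma 3, the starts of every other worker follow the sequence $y_i$ up to fixed shifts of index and time. Every worker therefore has

$$
S_k\ge\frac{L+1}{N_*H}\ge\frac{K}{r^2MN_*\max\operatorname{supp}\mu}.\qquad∎
$$

**Proof of Theorem 4.** All degrees are at most four, so $q_k=d_k$. Let $c_-$ and $c_+$ be the extreme points of the support of $\mu$. Choose $c_-<a_0<b_0<c_+$ and set $r=\lceil2c_+/(b_0-a_0)\rceil$.

Let $Q$ be a square block with boundary cycle $v_1,\dots,v_\ell$, and put $n=\ell r$ and $\eta=c_-/n$. Place $Q$ in a box of side $3n$ that contains all points within distance $n$ of $Q$. For each $j$, mark the first $(j-1)r$ workers outside $Q$ on an axis-parallel ray that leaves $Q$ at $v_j$.

Each grid point has a unique nearest point in $Q$. That point is $v_j$ both on the ray from $v_j$ and on any outward path from $v_j$. So the marking satisfies the hypothesis of Lemma 5.

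By the pigeonhole principle, there are $a\in[c_-,a_0]$ and $b\in[b_0,c_+]$ such that $[a,a+\eta]$ and $[b,b+\eta]$ each have mass at least $\gamma_1/n$, where $\gamma_1\in(0,1)$ depends only on $\mu$. Lemma 5 prescribes at most $9n^3$ computation times, all within the box. Its hypothesis therefore holds with probability at least $(\gamma_1/n)^{9n^3}$.

Take the largest block for which this bound is at least $K^{-1/2}$. Then $\ell=\Theta((\log K/\log\log K)^{1/3})$. The grid contains $\lfloor\sqrt K/(3n)\rfloor^2$ disjoint boxes, and their events are independent. The probability that none succeeds is at most

$$
\exp\big(-K^{-1/2}\lfloor\sqrt K/(3n)\rfloor^2\big)\to0 .
$$

One success gives $S_k\ge\ell c_-/c_+$ for every worker. ∎

**Proof of Theorem 1.**

*No jitter.* Suppose that some gap $s_k^{n+1}-s_k^n$ exceeds $H$, and choose one for which $\sigma=s_k^n$ is smallest. For a neighbor $l$, let $f_l^m$ be its first finish after $\sigma$. If $m=1$, then $f_l^m\le H$. Otherwise $s_l^{m-1}<f_l^{m-1}\le\sigma$. Since the computation time of $l$ is constant, minimality gives

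$$
f_l^m=f_l^{m-1}+(s_l^m-s_l^{m-1})\le\sigma+H .
$$

Thus $k$ and all its neighbors finish in $(\sigma,\sigma+H]$, contradicting (3). Hence $S_k\le1$, with equality when all computation times are equal.

*Upper bounds.* Apply Lemma 1 with $t=s_k^n$. The next gap is at most $(J+1)H$, where $J=\max_l h(l)$. Always $J\le K-1$. For $p<1/2$, Theorem 2 and (4) give

$$
J\le1+\frac{2\log K}{\log((1-p)/p)} .
$$

Now let $p=1/2$ and $w_j=|W_j|$. At each worker of $W_{j+1}$, count $+1$ for an outgoing edge and $-1$ for any other incident edge. Each worker's total is at least one. An edge inside $W_{j+1}$ contributes at most zero overall. By Lemma 1, an edge directed out of $W_{j+1}$ goes from $W_{j+1}\setminus W_{j+2}$ to $W_j\setminus W_{j+1}$. Since the graph is simple,

$$
w_{j+1}\le(w_j-w_{j+1})(w_{j+1}-w_{j+2})\le\tfrac14(w_j-w_{j+2})^2 .
$$

For $j<J$ we have $w_{j+1}\ge\max\{1,w_{j+2}\}$, so

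$$
w_j\ge w_{j+2}+2\sqrt{w_{j+1}}\ge\big(\sqrt{w_{j+2}}+\tfrac12\big)^2 .
$$

Using this for all even $j<J$ yields $J\le4\sqrt K$.

*Lower bounds for $p\le1/2$.* Apply Lemma 2 with $m=\lceil1/\varepsilon\rceil$.

For $p<1/2$, take a complete $r$-ary tree of height $J$, where $r\ge1/p$ is even, and join its leaves in sibling pairs. Number the layers from the leaves. Leaves have quorum one, the root has $q_k\le r$, and all other workers have $2\le q_k\le r$. The lemma applies with $K\le2r^J$.

For $p=1/2$, give layer $j$ exactly $J+1-j$ workers. Join consecutive layers completely and make layer $0$ a clique. The quorum is $J$ in layer $0$ and $J+1-j$ in layer $j\ge1$. The lemma applies with $K=(J+1)(J+2)/2$.

*Lower bounds for $p>1/2$.* For $p<1$, apply Theorem 3 with $\mu$ uniform on $\{2,2+2\varepsilon\}$.

For $p=1$, put $r=\lceil2/\varepsilon\rceil$. Join the $\ell=2^g$ leaves of a complete binary tree, from left to right, into a cycle $Q$. Subdivide each edge from height $i$ to height $i-1$ with $r2^{i-1}$ new workers, and mark these workers if the edge leads to a right child. Outward paths run toward the root. By binary expansion, the path from the $j$-th leaf to the root carries $(j-1)r$ marks.

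Apply Lemma 5 with $a=1$, $b=1+\varepsilon$, $\eta=0$, $n=K$, and all remaining times equal to $1$. It gives $S_k\ge\ell/(1+\varepsilon)$ on $K=2\ell-1+rg\ell$ workers. ∎

## 7. Application: A Quadratic Problem

We now show that the lost updates cost execution time.

### 7.1 Problem Formulation

Fix $p_0\in(1/2,1)$, and take the networks and random computation times of Theorem 3 for $p_0$. Let

$$
x_k\in\mathbb R^{d_k},\qquad A_k=I,\qquad F_k(x_k)=\tfrac\rho6\|x_k\|^2,\qquad\alpha=0 .
$$

Initialize $x=\lambda=0$ and all entries of $z$ to one. Then $\lambda_k=-\rho x_k/3$ at all times, and (1)–(2) reduce to

$$
x_k\leftarrow\tfrac34z_k+\tfrac14x_k,\qquad z_{k,l}\leftarrow\tfrac13(x_{k,l}+x_{l,k}).\tag{6}
$$

The solution is zero. For $0<\xi\le1/2$, let $T(\xi)$ be the first time after which all entries of $x$ and $z$ remain at most $\xi$.

### 7.2 Execution Time

**Corollary 1.** *With a barrier, and with rule (3) for any $p\le1/2$, we have $T(\xi)\le C\log(1/\xi)$. With $p=p_0$, almost surely $T(\xi)\ge\gamma K\log(1/\xi)$ for all sufficiently small $\xi$. The constants $C,\gamma>0$ depend only on $p_0$ and $\mu$.*

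*Proof.* Under a barrier, every entry of $x$ equals $(3/4)^n$ after $n\ge1$ rounds, and $z=2x/3$.

Let $p\le1/2$. These networks have bounded degrees and linear growth, uniformly in $K$. By Theorem 2, there is $w\ge H$, independent of $K$, such that every worker starts in every interval $(t,t+w]$.

Suppose that $x\le B$ and $z\le2B/3$ entrywise at time $t$. This holds initially with $B=3/2$. By (6) these bounds persist, and every later $x$-update returns entries at most $3B/4$. All workers have finished such an update by $t+2w$. They finish another in $(t+2w,t+4w]$, so all entries of $z$ are refreshed between $t+2w$ and $t+5w$. The bounds therefore hold at $t+5w$ with $3B/4$ in place of $B$.

Finally, all iterates are nonnegative, so (6) gives $x_k\ge4^{-n}$ entrywise after $n\ge1$ updates of $k$. Reaching accuracy $\xi$ thus takes at least $\log_4(1/\xi)$ updates. For $p=p_0$, the proof of Theorem 3 shows that $s_k^n=\Omega(Kn)$ for all large $n$, almost surely. ∎

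## 8. Conclusions and Future Works

Waiting for new messages from a majority of neighbors can be slower than a global barrier by a factor proportional to the number of workers. For a fixed $p<1/2$, the loss is at most logarithmic, and it is bounded on grid-like networks. This supports the small value of $p$ used in [1]. It also shows that, under Assumption 2, setting $p=1$ does not reproduce synchronous ADMM.

Message counters, as in a synchronizer [6], remove the slowdown. After its $n$-th update, allow worker $k$ to proceed also when $q_k$ neighbors have each sent at least $n$ messages in total. Induction gives $s_k^{n+1}\le nH$, and the worker can still use the newest data. The price is that some updates use fewer than $q_k$ new messages.

Several questions remain open. At $p=1$, our bounds differ by a factor $\log K$. The collapse in Theorem 3 may take very long, and we have not determined its time scale. The sharp lower bounds for $p<1$ use simultaneous arrivals, whereas Lemma 5 and Theorem 4 do not need them. It would be useful to know whether the square grid with continuous i.i.d. times has bounded slowdown for $1/2<p\le3/4$.

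## Appendix A. Proof of Lemma 1

Let $\sigma_k$ be the last start of $k$ at or before $t$. Order the workers by $\sigma_k$, breaking ties arbitrarily, and call a worker *older* if it comes earlier in this order.

Let $k\in W_{j+1}$ and $T=t+(j+1)H$. The update begun at $\sigma_k$ has finished by $T$, and $k$ does not start in $(\sigma_k,T]$. By (3), at most $q_k-1$ neighbors finish in $(\sigma_k,T]$.

A neighbor outside $W_j$ starts in $(t,t+jH]$, so it finishes in $(\sigma_k,T]$. A neighbor younger than $k$ starts in $[\sigma_k,t]$, so it also finishes in $(\sigma_k,T]$. Hence $k$ has at least $d_k-q_k+1\ge1$ older neighbors in $W_j$.

In particular, the oldest worker of a nonempty $W_j$ is not in $W_{j+1}$, which gives $W_K=\emptyset$. For each $k\in W_1$, orient the edges from $k$ to its older neighbors in $W_{h(k)-1}$. No edge receives both directions, and both stated properties hold. ∎

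## Appendix B. Proof of Lemma 2

Give all workers of a layer the same computation times, so that they act together. Layer $0$ always takes time $1$ and finishes at times $1,2,3,\dots$. Layer $j\ge1$ is enabled exactly when it has an unread message from layer $j-1$.

Put $P=\lfloor J/m\rfloor+m+1$. A *burst of type $(n,g)$* consists of $n$ messages whose first $g$ spacings are $1+1/m$ and whose other spacings are $1$. We arrange inductively that layer $j$ finishes at times $1,\dots,j$ and then, beginning no earlier than $j+1$, emits bursts of a single type with period $P$. Layer $0$ emits bursts of type $(P,0)$.

Layer $j$ takes time $1$ for its first $j$ updates. It is then free when the first incoming burst begins. It processes each burst in one of two ways, with time measured from the beginning of that burst.

*Type $(n,0)$, with $m+2\le n\le P$.* Use time $1+1/m$ for the first $m$ updates and time $1$ afterward. For $0\le i<m$, the start at $i(1+1/m)$ reads the message sent at $i$. At the next start, at time $m+1$, the message sent at $m+1$ supersedes the one sent at $m$. The remaining messages are read on arrival. The output has type $(n-1,m-1)$ and ends at time $n\le P$.

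*Type $(n,g)$, with $1\le g<m<n\le P-1$.* Use time $1+1/m$ for the first $g$ updates and time $1$ afterward. Every message is read on arrival. The output has type $(n,g-1)$ and ends at time $n+g/m<P$.

In both cases the layer is free when the next burst begins, so the induction continues. Consequently, $m$ layers turn type $(n,0)$ into type $(n-1,0)$. After $m\lfloor J/m\rfloor$ layers the type is $(m+1,0)$. Any remaining layers take time $1$ and copy their input.

Layer $J$ thus performs $m+1$ updates per period $P$, and $P/(m+1)\ge J/(m(m+1))$. ∎

## Appendix C. Proof of Lemma 3

Define a schedule by $u_1=0$, $y_i=u_i+c_i$, (5), and the claimed starts of the other stations. This is well defined because $m_i<i$. By uniqueness, it suffices to check that this schedule satisfies (3).

Fix $2\le j\le L$. Station $j$ first starts at $y_{2-j}+j-2=0$. Consider consecutive starts

$$
t=y_{i-1}+j-2\ge0,\qquad t'=y_i+j-2 .
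$$

The station finishes at $t+1\le t'$. Its predecessor finishes exactly at the positive times $y_m+j-2$, and the first of these after $t$ is $t'$. By (Q2), this settles $j=L$.

For $j<L$, (Q1) also requires a finish of the successor in $(t,t']$. The successor finishes at the positive times $y_m+j$.

- If $i\ge1$, then $y_i-y_{i-1}\ge2$, so $y_{i-1}+j=t+2\in(t,t']$.
- If $i\le0$, then $y_{i-2}+j=t'$.

Thus (3) holds at station $j$.

Station $L$ finishes at the positive times $y_m+D$. Its first finish after $u_i$ is $y_{m_i+1}+D$. By (Q2), rule (3) for $v$ is exactly (5).

Finally, $m_1=-D$ gives $N_1=L$. Equation (5) gives $m_{i+1}\ge m_i+1$, and $m_i<i$ gives $N_i\ge1$. ∎

## Appendix D. Proof of Lemma 4

Condition on $c_1,\dots,c_i$, and let $N=N_i>N_*$. Then $3\le N\le L$ and

$$
\kappa:=(N-2)b-(N-1)a>0 .
$$

For $j>i$, as long as $N_j=N$, equation (5) and the definition of $m_j$ give

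$$
y_j=\max\{y_{j-1},\ y_{j-N}+D\}+c_j,\tag{7}
$$

$$
y_{j-1}\le u_j<y_{j+1-N}+D.\tag{8}
$$

We prescribe computation times that make (7) and (8) incompatible. The times first gather all permissions into one burst and then serve that burst slowly.

Put $T=1+\lceil L^2/(b-a)\rceil$, and divide the next $(T+1)N$ updates into laps of length $N$. In each of the first $T$ laps, prescribe time $b$ for the first update and time $a$ for the others. In the last lap, prescribe $b$ throughout.

Let $Y$ solve (7) with these times and the given history. Write $Y_{\ell,w}=Y_{i+(\ell-1)N+w}$ for $1\le w\le N$. For $1\le\ell\le T$, set

$$
g_\ell=Y_{\ell,N}-Y_{\ell,1}-(N-1)a\ge0 .
$$

Since $Y$ is increasing, (7) gives $g_1\le(N-1)D\le L^2$. For $\ell<T$, unroll (7) over lap $\ell+1$ and use $Y_{\ell,w}+(N-w)a\le Y_{\ell,N}$. This gives

$$
Y_{\ell+1,N}\le\max\{Y_{\ell+1,1}+(N-1)a,\ Y_{\ell,N}+D+a\}.
$$

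Also $Y_{\ell+1,1}\ge Y_{\ell,1}+D+b$. Hence $g_{\ell+1}\le\max\{0,\,g_\ell-(b-a)\}$, and so $g_T=0$. In the last lap,

$$
Y_{T+1,N-2}\ge Y_{T,1}+D+(N-2)b=Y_{T,N}+D+\kappa .
$$

For $j=i+TN+N-1$, this reads $Y_{j-1}\ge Y_{j+1-N}+D+\kappa$.

Now suppose that each actual time is within $\kappa/(2(T+1)N)$ of its prescribed value. If $N_j=N$, induction in (7) shows that $y$ and $Y$ differ by at most $\kappa/2$ up to index $j$. This contradicts (8), so $N_j<N$.

Because $a$ and $b$ lie in the support of $\mu$, this event has positive probability, depending on the history only through $N$. Take $I=(T+1)L$, and let $\pi$ be the least of these probabilities over $N_*<N\le L$. ∎

## Appendix E. Proof of Lemma 5

We first show, by induction on $i$, that

$$
s_k^i=\max_{l\in\mathcal N_k\cup\{k\}}f_l^{i-1}\qquad\text{for }2\le i\le n-\delta(k).\tag{9}
$$

Since $i-1+\delta(k)<n$, unrolling the earlier cases of (9) for $s_k^{i-1}$ involves only times in $[a,a+\eta]$. For each neighbor $l$, the first $i-1$ times of $l$ are prescribed and are at least $a$. Therefore

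$$
s_k^{i-1}\le(i-2)(a+\eta)<(i-1)a\le f_l^{i-1}.
$$

If $i\ge3$, the induction hypothesis also gives $f_l^{i-2}\le s_k^{i-1}$. So the first finish of $l$ after $s_k^{i-1}$ is $f_l^{i-1}$. Since $q_k=d_k$, this proves (9).

It follows that $s_{v_j}^n$ is the maximum of $\sum_{t=1}^{n-1}c_{k_t}^{n-t}$ over walks $k_0=v_j,k_1,\dots,k_{n-1}$ that may stay in place. A term is one of the prescribed slow times exactly when $k_t$ is marked and $\delta(k_t)=t$. The latter condition means that $k_0,\dots,k_t$ is an outward path. Hence

$$
0\le s_{v_j}^n-(n-1)a-(j-1)r(b-a)\le(n-1)\eta .
$$

Since $c_{v_j}^n\le a+\eta$, we obtain, for $j<\ell$,

$$
s_{v_{j+1}}^n-f_{v_j}^n\ge r(b-a)-a-n\eta\ge0.\tag{10}
$$

Each later start needs a new message from every neighbor. So for neighbors $k,l$, the inequality $s_l^{i'}\ge f_k^i$ implies $s_l^{i'+1}\ge f_k^{i+1}$.

Starting from $s_l^2\ge f_k^1$, this gives $s_l^{i+1}\ge f_k^i$ for all $i$. Starting from (10), it gives $s_{v_{j+1}}^i\ge f_{v_j}^i$ for all $i\ge n$ and $j<\ell$. Going once around the cycle,

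$$
s_{v_1}^{i+1}\ge f_{v_\ell}^i\ge s_{v_1}^i+\sum_{j=1}^{\ell}c_{v_j}^i\qquad(i\ge n).
$$

This proves the claim for $v_1$. A worker $k$ at distance $d$ from $v_1$ satisfies $s_k^{i+d}\ge s_{v_1}^i$, so the claim holds for every worker. ∎

## References

[1] J. Guo, G. Hug, and O. Tonguz, "Asynchronous ADMM for distributed non-convex optimization in power systems," arXiv:1710.08938, 2017.

[2] J. Guo, G. Hug, and O. Tonguz, "Impact of communication delay on asynchronous distributed optimal power flow using ADMM," arXiv:1711.01702, 2017.

[3] R. Zhang and J. Kwok, "Asynchronous distributed ADMM for consensus optimization," in *International Conference on Machine Learning*, 2014, pp. 1701–1709.

[4] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization, Part I: Algorithm and convergence analysis," *IEEE Transactions on Signal Processing*, vol. 64, no. 12, pp. 3118–3130, 2016.

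[5] S. Kumar, R. Jain, and K. Rajawat, "Asynchronous optimization over heterogeneous networks via consensus ADMM," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 3, no. 1, pp. 114–129, 2017.

[6] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, vol. 32, no. 4, 1985.

[7] S. Even and S. Rajsbaum, "The use of a synchronizer yields maximum computation rate in distributed networks," in *ACM Symposium on Theory of Computing*, 1990, pp. 95–105.

[8] S. Rajsbaum and M. Sidi, "On the performance of synchronized programs in distributed networks with random processing times and transmission delays," *IEEE Transactions on Parallel and Distributed Systems*, vol. 5, no. 9, pp. 939–950, 1994.

[9] J. Lipman and Q. F. Stout, "Analysis of delays caused by local synchronization," *SIAM Journal on Computing*, vol. 39, no. 8, 2010.

[10] Q. Luo, J. Lin, Y. Zhuo, and X. Qian, "Hop: Heterogeneity-aware decentralized training," arXiv:1902.01064, 2019.

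[11] F. Commoner, A. W. Holt, S. Even, and A. Pnueli, "Marked directed graphs," *Journal of Computer and System Sciences*, vol. 5, no. 5, 1971.

[12] V. C. Barbosa and E. Gafni, "Concurrency in heavily loaded neighborhood-constrained systems," *ACM Transactions on Programming Languages and Systems*, vol. 11, no. 4, 1989.

[13] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," *Distributed Computing*, vol. 22, 2010.
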